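# A SHORT DERIVATION OF MINIMUM DISTANCE INFERENCE WITH MANY INSTRUMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** I give elementary proofs of the main results of Kolesár (2018) on the linear model with many instruments. The random effects estimator coincides with limited information maximum likelihood and with a minimum distance estimator. I derive this from Hadamard's inequality for two vectors. The weight matrix of that estimator is optimal under normality, but can be improved upon in general. I derive this, and the size of the improvement, by showing that the asymptotic variances of all minimum distance estimators lie on one parabola. A third point on the parabola yields the variance of bias-corrected two-stage least squares. The required central limit theorem is proved in full by Lindeberg's replacement method.

**Keywords:** Many Instruments, Minimum Distance, Random Effects, Limited Information Maximum Likelihood, Hadamard's Inequality, Lindeberg's Method.

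## 1 Introduction

This paper simplifies the theory of minimum distance (MD) estimation in a homoscedastic instrumental variables model in which the numbers of instruments and regressors may grow in proportion to the sample size. The theory is due to Kolesár (2018), who announces three main results rather than a single theorem. I prove all three.

First, the random effects (RE) estimator of Chamberlain and Imbens (2004) equals the limited information maximum likelihood (LIML) estimator, and it is also an MD estimator. The original argument uses the Bessel function form of a noncentral Wishart density, solves matrix score equations, and inverts a five-by-five Hessian with Kronecker products. I write the inverse error covariance as $pp'+qq'$ and observe that turning $p$ and $q$ into two sample eigenvectors improves every factor of the likelihood. This handles all rotation-invariant priors at once. It also reduces the Hessian calculation to a two-by-two matrix.

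Second, the RE weight matrix is optimal under normality, while in general an efficient minimum distance (EMD) estimator improves on LIML. Originally these are separate calculations: one inverts a sum of Kronecker products, and the other evaluates the efficient sandwich formula. I choose coordinates in which one of the three moments does not depend on the parameters to first order. A weight matrix then only decides what multiple $t$ of this moment to subtract. The variance is quadratic in $t$, with LIML at zero and EMD at the vertex.

Third, dropping the rank restriction gives a bias-corrected two-stage least squares estimator, whose variance can be found even when the restriction fails. That variance is another value of the same quadratic, plus two terms.

The last two results need a central limit theorem for quadratic forms. Following Hansen, Hausman and Newey (2008) and Chao et al. (2012), the original proof uses a martingale theorem, convergence of conditional variances, and a combinatorial bound on sums over ordered quadruples of indices. I use a Taylor expansion and the spectral theorem instead.

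One auxiliary claim needs a correction. The third-moment estimator in Lemma 2(ii) of Kolesár (2018) can be undefined or inconsistent under the assumptions stated there. Section 6 gives the exact condition it needs. The condition concerns only that plug-in estimator and does not enter Propositions 1–4. I do not revisit the test of overidentifying restrictions.

The arguments borrow from two literatures. The first is multivariate analysis. Anderson (1984) connects LIML to the estimation of linear functional and structural relationships. Anderson, Anderson and Olkin (1986) maximize rank-constrained variance components likelihoods by simultaneous diagonalization, and the RE likelihood is of that type. Hadamard's inequality is a classical tool for normal likelihoods. The vectors $p$ and $q$ are those that define the two statistics of Moreira (2003). Chamberlain (2007) studies invariant priors in this model, and Moreira (2009) maximizes the invariant likelihood when the error covariance is known.

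The second is the replacement method of Lindeberg (1922), extended to polynomials and smooth functions by Rotar' (1979), Chatterjee (2005), and Mossel, O'Donnell and Oleszkiewicz (2010). Tian et al. (2026, Lemma S14) apply it to linear–bilinear sums. None of these tools is new. My contribution is the shorter route they give to Kolesár's results.

Section 2 describes the model. Sections 3–5 state the three results, Section 6 treats variance estimation, and Section 7 concludes. All proofs are in the appendix.

## 2 Setup

### 2.1 Model and assumptions

The outcome and the endogenous regressor form the columns of the $n\times2$ matrix
$$Y=Z\Pi+W\Psi+V,\qquad \Pi=(\pi_1\;\;\pi_2).$$
The $k>1$ instruments $Z$ and the $\ell$ regressors $W$ are normalized so that $Z'Z=I_k$ and $Z'W=0$. The design and the coefficients may depend on $n$. The rows $v_i'$ of $V$ are independent copies of a vector $v'=(v_{(1)},v_{(2)})$ with mean zero and positive definite covariance $\Omega$.

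I write $|\cdot|$ for the determinant of a matrix, $\|\cdot\|$ for the Euclidean or operator norm, and $\operatorname{diag}(\cdot)$ for the vector of diagonal entries. Put
$$r=k/n,\qquad \nu=n-k-\ell,\qquad N=\nu+k,\qquad a=(\beta,1)',\qquad b=(1,-\beta)',$$
$$M=I_n-ZZ'-W(W'W)^{-1}W',\qquad H=ZZ'-(k/\nu)M.$$
Let $\Xi_n=\Pi'\Pi/n$, $\xi_n=\pi_2'\pi_2/n$, and $\lambda_n=\xi_n\,a'\Omega^{-1}a$. The assumptions are those of Kolesár (2018).

**Assumption PR (Proportionality).** $\pi_1=\pi_2\beta$, so that $\Xi_n=\xi_naa'$.

**Assumption N (Normality).** The vector $v$ is normal.

**Assumption MI (Many instruments).** (i) $k/n=\alpha_k+o(n^{-1/2})$ and $\ell/n=\alpha_\ell+o(n^{-1/2})$, where $\alpha_k+\alpha_\ell<1$. (ii) $(W\;Z)$ is fixed and has linearly independent columns. (iii) The rows $g_i'$ of $Z\Pi$ satisfy $\sum_i\|g_i\|^4=o(n^2)$. (iv) $\lambda_n\to\lambda>0$.

**Assumption RC (Regularity).** $E\|v\|^8<\infty$, $\delta_n=\|\operatorname{diag}(H)\|^2/k\to\delta$, and $\pi_2'Z'\operatorname{diag}(H)/\sqrt{nk}\to\mu$.

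Write $\xi=\lim\xi_n$, $\sigma^2=b'\Omega b$, and $\tau=\alpha_k(1-\alpha_\ell)/(1-\alpha_k-\alpha_\ell)$. The formula for a two-by-two inverse gives $a'\Omega^{-1}a=b'\Omega b/|\Omega|$, so $\lambda=\xi\sigma^2/|\Omega|$.

### 2.2 Statistics and estimators

Let $\hat\Pi=Z'Y$, $T=\hat\Pi'\hat\Pi/n$, $S=Y'MY/\nu$, and $\hat\Xi=T-rS$. Let $m_1\le m_2$ be the eigenvalues of $S^{-1}T$. The LIML estimator is
$$\hat\beta_{\rm LIML}=\frac{T_{12}-m_1S_{12}}{T_{22}-m_1S_{22}},$$
and $\hat a,\hat b$ denote $a,b$ evaluated at it. Finite-sample statements refer to samples in which this estimator is defined.

Choose eigenvectors $f_1,f_2$ of $S^{-1}T$ that are orthonormal with respect to $S$, and put $E_j=Sf_jf_j'S$. Then $S=E_1+E_2$ and $T=m_1E_1+m_2E_2$. Since $T-m_1S=(m_2-m_1)E_2$, we have $m_1<m_2$ and
$$\hat a\propto Sf_2,\qquad \hat b\propto f_1,\qquad E_2=\frac{\hat a\hat a'}{\hat a'S^{-1}\hat a}.\tag{1}$$

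The MD estimator with weight matrix $\hat{\mathcal W}$ minimizes
$$\operatorname{vech}(\hat\Xi-\xi aa')'\,\hat{\mathcal W}\operatorname{vech}(\hat\Xi-\xi aa')\tag{2}$$
over $\beta\in\mathbb R$ and $\xi\ge0$, where $\operatorname{vech}(A)=(A_{11},A_{12},A_{22})'$ for symmetric $A$.

## 3 Likelihood-based estimation

Define
$$p=\frac{b}{\sqrt{b'\Omega b}},\qquad q=\frac{\Omega^{-1}a}{\sqrt{a'\Omega^{-1}a}},\qquad \eta=\pi_2\sqrt{a'\Omega^{-1}a/n}.$$
Because $b'a=0$, the vectors $p$ and $q$ are orthonormal with respect to $\Omega$. Hence $\Omega^{-1}=pp'+qq'$. Conversely, every basis $(p,q)$ with $p_1\ne0$ arises in this way, up to signs, from $\beta=-p_2/p_1$ and $\Omega=(pp'+qq')^{-1}$. We may therefore treat $p$ and $q$ as free parameters.

Let $\tilde S=\nu S+nT$. Under Assumptions PR and N, the likelihood of $(\hat\Pi,S)$ is proportional to
$$|\Omega|^{-N/2}\exp\left\{-\tfrac12\operatorname{tr}(\Omega^{-1}\tilde S)+\sqrt n\,\eta'\hat\Pi q-\tfrac n2\|\eta\|^2\right\}.$$
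Integrate $\eta$ against a rotation-invariant prior. Rotating $\hat\Pi q$, whose squared length is $nq'Tq$, onto the first axis gives
$$\mathcal L=|\det(p\;\,q)|^{N}\,e^{-(p'\tilde Sp+q'\tilde Sq)/2}\,G(q'Tq),\qquad G(z)=E_\eta\left[e^{-n\|\eta\|^2/2}\cosh(n\eta_1\sqrt z)\right].\tag{3}$$
The RE likelihood is the case $\eta\sim\mathcal N(0,(\lambda/k)I_k)$, with $\lambda\ge0$ a parameter. The invariant likelihood is the likelihood of $(S,T)$.

**Lemma 1.** *(i) For every rotation-invariant prior, (3) has a maximizer with $p\propto f_1$ and $q\propto f_2$, and hence with $\beta=\hat\beta_{\rm LIML}$.*

*(ii) The invariant likelihood equals (3) with the uniform prior on $\|\eta\|^2=\lambda_n$. Integrating it against $\lambda_n\sim(\lambda/k)\chi^2_k$ gives the RE likelihood.*

Thus LIML maximizes the invariant likelihood at every value of $\lambda_n$. For the RE likelihood, only three scalars remain to be chosen.

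**Proposition 1.** *(i) The RE likelihood attains its maximum at*
$$\beta=\hat\beta_{\rm LIML},\qquad\hat\lambda=\max\{m_2-r,0\},\qquad \hat\Omega=\frac1N\left(\tilde S-n\hat\lambda\frac{\hat a\hat a'}{\hat a'S^{-1}\hat a}\right).$$

*(ii) If $m_2>r$, the $(\beta,\beta)$ entry $\hat{\mathcal H}^{11}$ of the inverse Hessian of the log-likelihood at this point satisfies*
$$-n\hat{\mathcal H}^{11}=\frac{(\hat b'S\hat b)^2}{|S|}\cdot\frac{(\nu+nm_1)(\nu m_2+km_1)}{N\nu\,\hat\lambda\,(m_2-m_1)}.\tag{4}$$

*(iii) Under Assumptions PR, N and MI,*
$$-n\hat{\mathcal H}^{11}\overset p\to\mathcal V_{{\rm LIML},N}=\frac{\xi\sigma^2+\tau|\Omega|}{\xi^2}.$$

This is Proposition 1 of Kolesár (2018). The Hessian is written differently there, and the proof checks that the two expressions agree.

## 4 Minimum distance estimation

### 4.1 The moment condition in structural coordinates

All large-sample results rest on the following lemma.

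**Lemma 2.** *Suppose that Assumption MI(i)–(iii) holds and $\Xi_n\to\Xi$. Suppose also that Assumption RC holds and $\Pi'Z'\operatorname{diag}(H)/n\to\bar m$. Then $S-\Omega=O_p(n^{-1/2})$, and for every symmetric $A$, $\sqrt n\operatorname{tr}(A(\hat\Xi-\Xi_n))\Rightarrow\mathcal N(0,\Gamma(A))$, where*
$$\Gamma(A)=4\operatorname{tr}(A\Omega A\Xi)+2(\tau-\alpha_k\delta)\operatorname{tr}(A\Omega A\Omega)+\alpha_k\delta\operatorname{var}(v'Av)+4E[(\bar m'Av)(v'Av)].\tag{5}$$
*Under Assumption N, the second supposition can be dropped, and (5) holds with $\delta$ and $\bar m$ set to zero.*

By the Cramér–Wold device, $\sqrt n\operatorname{vech}(\hat\Xi-\Xi_n)\Rightarrow\mathcal N(0,\Delta)$, with $\Delta$ determined by (5). Under Assumption PR, $\Xi=\xi aa'$ and $\bar m=\sqrt{\alpha_k}\,\mu a$.

As in Hansen, Hausman and Newey (2008), split the error into the structural error and an uncorrelated remainder:
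$$\epsilon=b'v,\qquad u=v_{(2)}-\gamma\epsilon,\qquad\gamma=E[v_{(2)}\epsilon]/\sigma^2.$$
Thus $u=c'v$ with $c=(0,1)'-\gamma b$. The matrix $C=(b\;\,c)$ has determinant one, so $C'\Omega C$ is diagonal with entries $\sigma^2$ and $|\Omega|/\sigma^2$. In this basis the centered moments are
$$X=\sqrt n\,C'(\hat\Xi-\Xi_n)C.$$

Let $\hat{\mathcal W}_{\rm RE}$ be the symmetric matrix with $\operatorname{vech}(A)'\hat{\mathcal W}_{\rm RE}\operatorname{vech}(A)=\operatorname{tr}(S^{-1}AS^{-1}A)$. This is Kolesár's random effects weight matrix.

**Lemma 3.** *Suppose that Assumptions PR and MI hold, together with N or RC. If $\hat{\mathcal W}$ has a positive definite probability limit $\mathcal W$, there are constants $t_1,t_2$ such that the MD estimator satisfies*
$$\sqrt n\begin{pmatrix}\xi(\hat\beta-\beta)\\ \hat\xi-\xi_n-2\gamma\xi(\hat\beta-\beta)\end{pmatrix}=\begin{pmatrix}X_{12}-t_1X_{11}\\X_{22}-t_2X_{11}\end{pmatrix}+o_p(1).\tag{6}$$
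*For $\hat{\mathcal W}_{\rm RE}$, both constants are zero. For $\mathcal W=\Delta^{-1}$, they are the coefficients from regressing $X_{12}$ and $X_{22}$ on $X_{11}$ in the limit distribution.*

The moment $X_{11}$ therefore acts as a control variate. It is useful exactly when it is correlated with the other two moments.

### 4.2 Random effects as minimum distance

**Proposition 2.** *(i) With weight matrix $\hat{\mathcal W}_{\rm RE}$, the objective (2) attains its minimum at $\hat\beta_{\rm LIML}$ and $\hat\xi_{\rm RE}=\hat\lambda/(\hat a'\hat\Omega^{-1}\hat a)$.*

*(ii) Under Assumptions PR, N and MI, this weight matrix minimizes the asymptotic covariance matrix of $(\hat\beta,\hat\xi)$.*

This is Proposition 2 of Kolesár (2018). Part (i) is a rank-one approximation problem of the kind solved by Eckart and Young (1936). The proof of part (ii) needs no separate argument for $\alpha_k=0$, where $\Delta$ is singular.

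### 4.3 Efficiency under non-normal errors

To find the variance in the first row of (6), note that $X_{12}-tX_{11}=\sqrt n\operatorname{tr}(A_t(\hat\Xi-\Xi_n))$ with $A_t=\frac12(bc'+cb')-tbb'$. This matrix satisfies
$$A_ta=b/2,\qquad v'A_tv=\epsilon u-t\epsilon^2,\qquad 2\operatorname{tr}(A_t\Omega A_t\Omega)=|\Omega|+2t^2\sigma^4.$$
Substituting in (5), an estimator with $t_1=t$ has asymptotic variance $\mathcal V(t)$, where
$$\xi^2\mathcal V(t)=\xi\sigma^2+(\tau-\alpha_k\delta)(|\Omega|+2t^2\sigma^4)+\alpha_k\delta\operatorname{var}(\epsilon u-t\epsilon^2)+2\sqrt{\alpha_k}\,\mu E[\epsilon^2(u-t\epsilon)].\tag{7}$$
Let $\kappa=E[\epsilon^4]/\sigma^4-3$. Collecting powers of $t$ gives
$$\mathcal V(t)=\mathcal V(0)+\frac{Dt^2-2Kt}{\xi^2},\qquad D=(2\tau+\alpha_k\delta\kappa)\sigma^4,\qquad K=\sqrt{\alpha_k}\,\mu E[\epsilon^3]+\alpha_k\delta E[\epsilon^3u].\tag{8}$$
Here $D$ is the limiting variance of $X_{11}$, and $K$ is its limiting covariance with $X_{12}$.

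The EMD estimator uses the weight matrix $\hat\Delta^{-1}$, where $\hat\Delta$ is any consistent estimator of $\Delta$. As in the original, this definition presupposes that $\Delta$ is invertible, which forces $D>0$ and $\alpha_k>0$.

**Proposition 3.** *Under Assumptions PR, MI and RC, $\sqrt n(\hat\beta_{\rm LIML}-\beta)$ and $\sqrt n(\hat\beta_{\rm EMD}-\beta)$ are asymptotically normal with mean zero and variances*
$$\mathcal V_{\rm LIML}=\mathcal V_{{\rm LIML},N}+\frac{2\sqrt{\alpha_k}\,\mu E[\epsilon^2u]+\alpha_k\delta\,(E[\epsilon^2u^2]-|\Omega|)}{\xi^2},$$
$$\mathcal V_{\rm EMD}=\mathcal V_{\rm LIML}-\frac{\left(\sqrt{\alpha_k}\,\mu E[\epsilon^3]+\alpha_k\delta E[\epsilon^3u]\right)^2}{\xi^2\sigma^4\,(2\tau+\alpha_k\delta\kappa)}.$$
*No MD estimator has asymptotic variance below $\mathcal V_{\rm EMD}$. Neither does any estimator $h(\hat\Xi,S)$ for which $h$ is continuously differentiable and $h(\xi aa',\Omega)=\beta$ for all parameter values near the truth.*

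These are the results of Section 4.2 of Kolesár (2018), where the last claim is obtained from van der Ploeg and Bekker (1995). LIML is efficient if and only if $K=0$. This covers elliptical errors, for which $(\epsilon,u)$ and $(-\epsilon,u)$ have the same distribution.

## 5 Dropping the rank restriction

Without Assumption PR, the estimand is $\beta_n=\Xi_{12,n}/\Xi_{22,n}$. An unrestricted matrix fits $\hat\Xi$ exactly, whatever the weights. The unrestricted minimum distance (UMD) estimator is therefore
$$\hat\beta_{\rm UMD}=\frac{T_{12}-rS_{12}}{T_{22}-rS_{22}},$$
the bias-corrected two-stage least squares estimator of Kolesár et al. (2015).

**Proposition 4.** *Suppose that Assumptions MI(i)–(iii) and RC hold, that $\Xi_n\to\Xi$ with $\xi=\Xi_{22}>0$, and that $(\pi_1-\pi_2\beta_n)'Z'\operatorname{diag}(H)/\sqrt{nk}\to\tilde\mu$. Define the quantities in (7) and (8) using $\beta=\Xi_{12}/\xi$. Then $\sqrt n(\hat\beta_{\rm UMD}-\beta_n)\Rightarrow\mathcal N(0,\mathcal V_{\rm UMD})$, where*
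$$\mathcal V_{\rm UMD}=\mathcal V(-\gamma)+\frac{|\Xi|\,\Omega_{22}/\xi+2\sqrt{\alpha_k}\,\tilde\mu E[v_{(2)}^2\epsilon]}{\xi^2}.$$
*If $D>0$, then $\mathcal V(-\gamma)=\mathcal V_{\rm EMD}+(\gamma D+K)^2/(\xi^2D)$.*

This is Proposition 3 of Kolesár (2018). Under Assumption PR the fraction in the display vanishes. LIML, EMD and UMD are then the points $t=0$, $t=K/D$ and $t=-\gamma$ of the parabola (8).

## 6 Estimating the variance

Standard errors and the EMD weights require estimates of the quantities in (5). By Lemma 2, $S$ and $\hat\Xi$ are consistent for $\Omega$ and $\Xi$. Under Assumption PR the RE estimates are consistent as well. For the rest, Kolesár (2018) uses the estimators below and refers to Anatolyev (2013) for the higher moments. I include a direct proof to keep the paper self-contained.

Let $s_j=\sum_{i,l}M_{il}^j$. For $\zeta\in\mathbb R^2$, put $w=\zeta'v$ and $\hat w=MY\zeta$. It suffices to estimate the moments of $w$ for each $\zeta$, since the joint moments of $v$ follow by polarization.

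**Lemma 4.** *Suppose that the assumptions of Proposition 3 or 4 hold.*

*(i) $(\hat\Pi-\Pi)'Z'\operatorname{diag}(H)/\sqrt{nk}\overset p\to0$, and for any consistent $\hat\Omega$,*
$$\frac{\sum_i\hat w_i^4-3(\zeta'\hat\Omega\zeta)^2\left(\sum_iM_{ii}^2-s_4\right)}{s_4}\overset p\to E[w^4].$$

*(ii) $\sum_i\hat w_i^3/s_3\overset p\to E[w^3]$ provided that*
$$s_3\to\infty\quad\text{and}\quad\|M\operatorname{diag}(M)\|=o(s_3).\tag{9}$$
*Condition (9) is necessary when the errors are normal and $\zeta\neq0$. It holds whenever $\alpha_k+\alpha_\ell<1/2$.*

Condition (9) is absent from Lemma 2(ii) of Kolesár (2018), and it does not follow from the other assumptions. If $(W\;Z)$ spans the indicators of groups of size two, then $s_3=0$ and the estimator is undefined. By part (ii), condition (9) describes exactly the designs on which the original claim holds for all admissible error distributions.

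## 7 Conclusion

Two changes of basis account for the main results on minimum distance estimation with many instruments. In the sample eigenvectors, the likelihood and the MD objective both reduce to scalar problems with the same solution. In the structural error and its uncorrelated remainder, the choice of weights reduces to a simple regression. It would be useful to know whether the second reduction also helps under heteroscedasticity.

## Appendix

Appendix A proves the central limit theorem. Appendix B proves the results in the text.

## A Auxiliary Lemma

**Lemma A.1.** *Let $P$ be a non-random symmetric $n\times n$ matrix with $\|P\|=O(1)$, let $A$ be a fixed symmetric $2\times2$ matrix, and let $g_i\in\mathbb R^2$ be non-random with $\sum_i\|g_i\|^3=o(n^{3/2})$. Suppose $E\|v\|^6<\infty$, and put*
$$F=\frac1{\sqrt n}\Big(\sum_ih_i+\sum_{i\ne j}P_{ij}v_i'Av_j\Big),\qquad h_i=2g_i'Av_i+P_{ii}\big(v_i'Av_i-\operatorname{tr}(A\Omega)\big).$$
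*Then*
$$n\operatorname{var}(F)=\sum_iE[h_i^2]+2\operatorname{tr}(A\Omega A\Omega)\sum_{i\ne j}P_{ij}^2.\tag{10}$$
*If $\operatorname{var}(F)\to\Gamma$, then $F\Rightarrow\mathcal N(0,\Gamma)$.*

*Proof.* The variables $h_i$ and $v_i'Av_j$, $i<j$, have mean zero and are mutually uncorrelated. This gives (10). The argument uses only that the vectors $(h_i,v_i)$ are independent and centered, with given covariance matrices.

Replace these vectors, one at a time, by independent centered normal vectors with the same covariance matrices. The variance of $F$ does not change. At step $i$, the part of $F$ that involves the $i$th vector is
$$n^{-1/2}(h_i+2v_i'R_i),\qquad R_i=A\sum_{j\ne i}P_{ij}v_j.$$
Given the other vectors, this part has the same mean and variance before and after the replacement. Also $E\|R_i\|^4=O\big((\sum_jP_{ij}^2)^2\big)=O(1)$, and $R_i$ is independent of the $i$th vector. In both cases, the third absolute moment of this part is therefore $O(n^{-3/2}(1+\|g_i\|^3))$, uniformly in $i$. For fixed $s$, a second-order Taylor expansion shows that the step changes $E[e^{\mathrm isF}]$ by an amount of that order. The total change is $o(1)$.

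After all replacements, $F$ is a centered polynomial of degree at most two in a standard normal vector. The matrix of its quadratic part has norm at most $2n^{-1/2}\|P\|\|A\|\|\Omega\|$, because deleting the diagonal of $P$ at most doubles its norm. By the spectral theorem,
$$F=\sum_j\big(c_jz_j+d_j(z_j^2-1)\big),\qquad \max_j|d_j|=O(n^{-1/2}),$$
with independent standard normal $z_j$. The logarithm of the characteristic function of the $j$th term is
$$-\mathrm isd_j-\tfrac12\log(1-2\mathrm isd_j)-\frac{s^2c_j^2}{2(1-2\mathrm isd_j)}=-\frac{s^2}2(c_j^2+2d_j^2)\big(1+O(n^{-1/2})\big),$$
uniformly in $j$. Since $\sum_j(c_j^2+2d_j^2)=\operatorname{var}(F)$, the sum of these logarithms tends to $-s^2\Gamma/2$. ∎

## B Proofs

**Proof of Lemma 1.** (i) Replace $p$ by a multiple of $f_1$ and $q$ by a multiple of $f_2$, keeping $p'\tilde Sp$ and $q'\tilde Sq$ fixed. The exponential factor in (3) does not change. The determinant factor does not fall, because Hadamard's inequality
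$$\det(p\;\,q)^2\,|\tilde S|=(p'\tilde Sp)(q'\tilde Sq)-(p'\tilde Sq)^2\le(p'\tilde Sp)(q'\tilde Sq)$$
becomes an equality. The last factor does not fall, because $G$ is non-decreasing and $f_2$ maximizes $q'Tq/q'\tilde Sq$.

It therefore suffices to consider $p=\sqrt xf_1$ and $q=\sqrt yf_2$ with $x,y>0$. Since $G(z)\le e^{nz/2}$, the likelihood there is at most a constant times $(xy)^{N/2}e^{-\nu(x+y)/2}$. Being positive and continuous, it attains its maximum.

(ii) Rotating $\eta$ does not change the law of $(S,T)$, so we may draw its direction uniformly. The density of $(\hat\Pi,S)$ is then (3), times a parameter-free function of $S$. It depends on the data only through $(S,T)$. Hence it is also the density of $(S,T)$ with respect to the image of Lebesgue measure. Finally, a $\mathcal N(0,(\lambda/k)I_k)$ vector has a uniform direction and an independent squared length distributed as $(\lambda/k)\chi_k^2$. ∎

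**Proof of Proposition 1.** Let $\rho=r/(r+\lambda)\in(0,1]$. For the normal prior, a Gaussian integral gives $G(z)=\rho^{k/2}e^{n(1-\rho)z/2}$. Write
$$p=\sqrt x\,(f_1+\phi f_2),\qquad q=\sqrt y\,(f_2+\psi f_1),\qquad U_j=\nu+nm_j,\qquad B_j=\nu+\rho nm_j.$$
Up to a constant,
$$-2\log\mathcal L=x(U_1+\phi^2U_2)+y(B_2+\psi^2B_1)-N\log\big(xy(1-\phi\psi)^2\big)-k\log\rho.\tag{11}$$

(i) By Lemma 1, we may set $\phi=\psi=0$. The optimal scales are $x=N/U_1$ and $y=N/B_2$. What remains is $N\log B_2-k\log\rho$, whose derivative in $\rho$ has the sign of $\rho m_2-r$. Hence $\hat\rho=\min\{r/m_2,1\}$, which gives $\hat\lambda$. Moreover,
$$N\hat\Omega=N(E_1/x+E_2/y)=U_1E_1+B_2E_2=\tilde S-n\hat\lambda E_2.$$
This is the stated formula, by (1). If $m_2>r$, then $B_2=N$ and $q=f_2$, so
$$\hat a'\hat\Omega^{-1}\hat a=(f_2'\hat a)^2=\hat a'S^{-1}\hat a.\tag{12}$$

(ii) Expression (11) is unchanged when $\phi$ and $\psi$ both change sign. At the maximum, the Hessian therefore has no cross terms between $(\phi,\psi)$ and $(x,y,\rho)$. The block for $(x,y,\rho)$ is nonsingular, since at $\phi=\psi=0$, (11) is a sum of functions of $x$, $y$ and $\rho y$ with positive second derivatives. The $(\phi,\psi)$ block of the Hessian of $-\log\mathcal L$ is
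$$N\begin{pmatrix}U_2/U_1&1\\1&B_1/B_2\end{pmatrix}.$$
The first entry of its inverse is
$$\frac{U_1B_1}{N(U_2B_1-U_1B_2)}=\frac{U_1B_1}{N\nu n(1-\hat\rho)(m_2-m_1)}.$$
At a critical point, an inverse Hessian transforms like a covariance matrix under reparametrization. The parameter $\beta=-p_2/p_1$ depends only on $\phi$. Since $f_1=\pm\hat b/(\hat b'S\hat b)^{1/2}$, at $\phi=0$ we have
$$(d\beta/d\phi)^2=\det(f_1\;\,f_2)^2(\hat b'S\hat b)^2=(\hat b'S\hat b)^2/|S|.$$
Multiplying the last two displays and using $1-\hat\rho=\hat\lambda/m_2$ gives (4).

Kolesár (2018) writes this entry as
$$\hat{\mathcal H}^{11}=\frac{m_2\,\hat b'\hat\Omega\hat b}{n\hat\lambda}\left(\hat Q\hat\Omega_{22}-T_{22}+\frac{\hat c}{1-\hat c}\,\frac{\hat Q}{\hat a'\hat\Omega^{-1}\hat a}\right)^{-1},\qquad \hat Q=\frac{\hat b'T\hat b}{\hat b'\hat\Omega\hat b},\quad \hat c=\frac{n\hat\lambda\hat Q}{Nm_2}.$$
Here $\hat b'\hat\Omega\hat b=U_1\hat b'S\hat b/N$, $\hat Q=Nm_1/U_1$, $1-\hat c=B_1/U_1$, and $\hat Q\hat\Omega-T=(\hat Q-m_2)E_2$. By (1) and (12), the term in parentheses is $-\nu(m_2-m_1)|S|/(B_1\hat b'S\hat b)$. The two formulas therefore agree.

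(iii) By Lemma 2, proved next, $S\overset p\to\Omega$ and $T\overset p\to\alpha_k\Omega+\xi aa'$. Hence $m_1\overset p\to\alpha_k$, $m_2\overset p\to\alpha_k+\lambda$, and $(\hat\beta_{\rm LIML},\hat\lambda,\hat\Omega)$ is consistent. The right side of (4) tends to $(\sigma^4/|\Omega|)(\lambda+\tau)/\lambda^2=\mathcal V_{{\rm LIML},N}$. ∎

**Proof of Lemma 2.** We have $n\hat\Xi=Y'HY$, $HZ=Z$, $HW=0$ and $\operatorname{tr}(H)=0$. Thus $\sqrt n\operatorname{tr}(A(\hat\Xi-\Xi_n))$ is the variable $F$ of Lemma A.1 with $P=H$. The conditions of that lemma hold because $\|H\|=\max\{1,k/\nu\}$ and
$$\sum_i\|g_i\|^3\le\Big(\sum_i\|g_i\|^2\sum_i\|g_i\|^4\Big)^{1/2}=o(n^{3/2}).$$
Expanding $E[h_i^2]$ in (10) gives
$$\operatorname{var}(F)=4\operatorname{tr}(A\Omega A\Xi_n)+2\Big(\frac{\operatorname{tr}(H^2)}n-r\delta_n\Big)\operatorname{tr}(A\Omega A\Omega)+r\delta_n\operatorname{var}(v'Av)+\frac4n\sum_iH_{ii}E[(g_i'Av)(v'Av)].$$
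Since $\operatorname{tr}(H^2)/n=r(1+k/\nu)\to\tau$, this converges to (5). Under normality, third moments vanish and $\operatorname{var}(v'Av)=2\operatorname{tr}(A\Omega A\Omega)$, so the diagonal of $H$ drops out for every $n$. Finally, $E[S]=\Omega$, and (10) with $P=M$ and $g_i=0$ gives $\operatorname{var}(\operatorname{tr}(AS))=O(1/n)$. ∎

**Proof of Lemma 3.** Minimize (2) over the closed set of positive semi-definite matrices of rank at most one. The objective is $O_p(1/n)$ at $\Xi_n$, so any minimizer is within $O_p(n^{-1/2})$ of $\Xi_n$. Since $\xi>0$, with probability approaching one the minimizer corresponds to an interior point $(\hat\beta,\hat\xi)$. Both $d=\hat\beta-\beta$ and $\hat\xi-\xi_n$ are $O_p(n^{-1/2})$.

Define the invertible matrix $J$ by $J\operatorname{vech}(A)=\operatorname{vech}(C'AC)$. After multiplying the moments by $J$, the limiting weight matrix is $\tilde{\mathcal W}=(J^{-1})'\mathcal WJ^{-1}$. Since $C'(\hat\beta,1)'=(d,1-\gamma d)'$, the fitted moments are
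$$\hat\xi\,\big(d^2,\;d(1-\gamma d),\;(1-\gamma d)^2\big)'.$$
Their derivatives with respect to $d$ and $\hat\xi$ converge to
$$\xi\,(0,1,-2\gamma)'\quad\text{and}\quad(0,0,1)'.\tag{13}$$
Let $(y_1,y_2)'$ be the left side of (6). The residual vector, multiplied by $\sqrt n$, is then
$$R=(X_{11},\;X_{12}-y_1,\;X_{22}-y_2)'+o_p(1).$$
By (13), the first-order conditions say that the last two entries of $\tilde{\mathcal W}R$ are $o_p(1)$. Up to $o_p(1)$, $R$ is therefore proportional to the first column of $\tilde{\mathcal W}^{-1}$. Scale that column to be $(1,t_1,t_2)'$. Then $R=X_{11}(1,t_1,t_2)'+o_p(1)$, which is (6).

For the RE weights, $\tilde{\mathcal W}$ is diagonal because $C'\Omega C$ is, so $t_1=t_2=0$. For $\mathcal W=\Delta^{-1}$, the matrix $\tilde{\mathcal W}^{-1}=J\Delta J'$ is the limiting covariance of $\operatorname{vech}(X)$, so $t_1$ and $t_2$ are the regression coefficients. ∎

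**Proof of Proposition 2.** (i) Put $z_j=\sqrt\xi\,f_j'a$. Since $S^{-1}=f_1f_1'+f_2f_2'$, the objective is
$$(m_1-r-z_1^2)^2+2z_1^2z_2^2+(m_2-r-z_2^2)^2=(m_1-r)^2+(m_2-r-\|z\|^2)^2+2(m_2-m_1)z_1^2.$$
It is smallest at $z_1=0$ and $\|z\|^2=\hat\lambda$. These values are attained at $a=\hat a$ and $\xi=\hat\lambda/(\hat a'S^{-1}\hat a)$. The latter equals $\hat\xi_{\rm RE}$ by (12) if $\hat\lambda>0$, and both are zero otherwise.

(ii) Under normality, the limiting covariance of $X_{11}$ with $\sqrt n\operatorname{tr}(A(\hat\Xi-\Xi_n))$ is, by (5),
$$4\,b'\Omega A\Xi b+2\tau\,b'\Omega A\Omega b.$$
The moments $X_{12}$ and $X_{22}$ correspond to $A=(bc'+cb')/2$ and $A=cc'$. In both cases the covariance is zero, since $\Xi b=0$ and $c'\Omega b=0$. The covariance matrix in (6) thus exceeds its value at $t_1=t_2=0$ by the positive semi-definite matrix $D\,(t_1,t_2)'(t_1,t_2)$.

The comparison also covers singular weight matrices for which the sandwich variance is defined. That variance comes from applying a left inverse of the derivative (13) to the moments, and every left inverse has the form (6). ∎

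**Proof of Proposition 3.** By Proposition 2(i) and Lemma 3, LIML has $t_1=0$ and EMD has $t_1=K/D$. Their variances are $\mathcal V(0)$, given by (7), and $\mathcal V(K/D)=\mathcal V(0)-K^2/(\xi^2D)$, the minimum of (8).

For the last claim, view $h$ as a function of $\operatorname{vech}(C'\hat\Xi C)$ and $S$, and differentiate the identity $h(\xi aa',\Omega)=\beta$. Differentiating in $\Omega$ shows that the derivative with respect to $S$ is zero. Differentiating in $\xi$ and $\beta$ and using (13) shows that the remaining gradient is $(-t,1,0)/\xi$ for some $t$. By the delta method, the asymptotic variance is $\mathcal V(t)\ge\mathcal V_{\rm EMD}$. ∎

**Proof of Proposition 4.** Let $e_1,e_2$ be the coordinate vectors. Since $(1,-\beta_n)\Xi_ne_2=0$,
$$\hat\beta_{\rm UMD}-\beta_n=(1,-\beta_n)(\hat\Xi-\Xi_n)e_2/\hat\Xi_{22}.$$
By Lemma 2, the limit distribution is normal with variance $\Gamma(A)/\xi^2$, where $A=(be_2'+e_2b')/2=A_{-\gamma}$. Now
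$$\Xi=\xi aa'+(|\Xi|/\xi)\,e_1e_1',\qquad \bar m=\sqrt{\alpha_k}\,\mu a+\sqrt{\alpha_k}\,\tilde\mu e_1.$$
Formula (5) is affine in $(\Xi,\bar m)$. With only the first term of each sum, it equals $\xi^2\mathcal V(-\gamma)$. Because $Ae_1=e_2/2$ and $v'Av=\epsilon v_{(2)}$, the second terms add $|\Xi|\Omega_{22}/\xi+2\sqrt{\alpha_k}\,\tilde\mu E[v_{(2)}^2\epsilon]$. The final claim follows by completing the square in (8). ∎

**Proof of Lemma 4.** Scale $\zeta\ne0$ so that $E[w^2]=1$, and put $w_j=\zeta'v_j$. Then $\hat w_i=\sum_jM_{ij}w_j$.

(i) The first quantity has mean zero and covariance at most $\delta_n\Omega/n$. For the second,
$$E\sum_i\hat w_i^4=s_4(E[w^4]-3)+3\sum_iM_{ii}^2,\qquad n\ge\sum_iM_{ii}^2\ge s_4\ge\sum_iM_{ii}^4\ge n(\nu/n)^4.$$
It therefore suffices to show that $\operatorname{var}(\sum_i\hat w_i^4)=O(n)$.

The expectation of a product is the sum, over partitions of its factors, of the products of the joint cumulants of the blocks. For $\operatorname{cov}(\hat w_i^4,\hat w_l^4)$, only partitions with a block that meets both groups of four factors remain. A block within one group contributes a bounded function of $i$ alone or of $l$ alone. A block with $s\ge1$ copies of $\hat w_i$ and $t\ge1$ copies of $\hat w_l$ contributes a constant times $(M^{\circ s}M^{\circ t})_{il}$, where $M^{\circ s}$ is the entrywise power.

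An entrywise product is a submatrix of a Kronecker product, so its norm is at most the product of the norms. Each partition thus contributes $x_iL_{il}y_l$, with $x_i,y_l$ bounded and $\|L\|\le1$. The sum over $i$ and $l$ is $O(n)$.

(ii) Let $\theta_{jlh}=\sum_iM_{ij}M_{il}M_{ih}$. Since $M^2=M$, we have $\sum\theta_{jlh}^2=\sum_j\theta_{jjj}=s_3$ and $\sum_l\theta_{llj}=(M\operatorname{diag}(M))_j$. Hence
$$\begin{aligned}\sum_i\hat w_i^3-s_3E[w^3]={}&3\sum_j(M\operatorname{diag}(M))_jw_j+\sum_j\theta_{jjj}(w_j^3-3w_j-E[w^3])\\&+3\sum_{l\ne j}\theta_{llj}(w_l^2-1)w_j+\sum_{j,l,h\text{ distinct}}\theta_{jlh}w_jw_lw_h.\end{aligned}$$
Within each sum, terms with different index sets are uncorrelated. The variance is thus $O(\|M\operatorname{diag}(M)\|^2+s_3)$, which proves sufficiency.

Under normality, the variance is exactly $9\|M\operatorname{diag}(M)\|^2+6s_3$. For polynomials of bounded degree in normal variables, convergence in probability implies convergence in mean square (Janson, 1997, Chapter 6). This proves necessity.

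Finally, $\sum_{l\ne i}M_{il}^2=M_{ii}-M_{ii}^2\le1/4$, so $\sum_lM_{il}^3\ge M_{ii}^3-(M_{ii}-M_{ii}^2)/2$. The right side is convex in $M_{ii}\in[0,1]$. Jensen's inequality gives $s_3\ge n\,x(x+1)(x-1/2)$ with $x=\nu/n$. Since $\|M\operatorname{diag}(M)\|\le\sqrt n$, condition (9) holds when $\alpha_k+\alpha_\ell<1/2$. ∎
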